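# The Sparsity Limit for Global Testing in High-Dimensional Logistic Regression with Isotropic Sub-Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Cai and Li showed that the global null hypothesis in logistic regression can be tested at the $\ell_\infty$ separation distance $\sqrt{\log p/n}$ when the sparsity $k$ is somewhat below $\sqrt n$. They remarked that nonlinearity keeps their sparsity condition from being weakened even when the design covariance is known to be the identity. This paper determines how far the condition can be weakened. For sub-Gaussian designs with identity covariance and otherwise unknown distribution, the minimax separation distance is shown to be of order
$$\sqrt{\frac{\log p}{n}}+\Big(\frac{k\log p}{n}\Big)^2,$$
provided that $k\le p^\gamma$ for some $\gamma<1/2$ and $k\log^{65}p\le n$. In this range the critical sparsity is $(n/\log p)^{3/4}$. The lower bound holds already for binary covariates. The upper bound is attained by an exhaustive scan, and rests on showing that the sparse vectors at which a moment tensor is large can all be detected by a small family of quadratic statistics. A simple test attains the same rate with exponent $3/2$ in place of $2$, and low-degree polynomials cannot improve on it.

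*KEY WORDS:* Global testing; Known covariance; Low-degree polynomials; Minimax lower bound; Scan statistics.

## 1. INTRODUCTION

We observe independent copies $(X_i,y_i)$, $i=1,\dots,n$, of a pair $(X,y)\in\mathbb R^p\times\{0,1\}$ that follows the logistic regression model
$$P(y=1\mid X)=\frac{e^{X^\top\beta}}{1+e^{X^\top\beta}}.$$
The first question about such data is whether the outcome depends on the covariates at all. We study it in the form
$$H_0:\beta=0\qquad\text{vs.}\qquad H_1:\ \|\beta\|_0\le k,\ \ \|\beta\|_\infty\ge\rho. \tag{1.1}$$

### 1.1 Global Hypothesis Testing with Known Covariance

Ma, Cai and Li (2021) tested (1.1) with the largest of $p$ debiased Lasso statistics. Under an upper bound on the signal strength, their test succeeds at $\rho\asymp\sqrt{\log p/n}$, and they showed that this order is optimal for Gaussian designs. They require $k=o(\sqrt n/\log^3p)$ for Gaussian designs and $k=o(\sqrt n/\log^{5/2}p)$ for bounded designs. In their Section 7 they note that their analysis needs these conditions even if the covariance is known to be $I$, and they attribute this to nonlinearity.

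Is that obstacle real? In linear regression with covariance $I$ we have $E[yX]=\beta$, whatever the law of $X$. In logistic regression, $E[yX]$ also involves higher moments of $X$. Through these moments, many undetectable coefficients can cancel the trace of one large coefficient. We determine the cost of this cancellation for sub-Gaussian designs. Our results are as follows, all in the range $k\le p^\gamma$, $\gamma<1/2$, and $k\log^{65}p\le n$.

1. No test has a separation distance of smaller order than $\sqrt{\log p/n}+(k\log p/n)^2$. So nonlinearity does limit the sparsity.
2. A new test attains this rate, with no logarithmic loss and no upper bound on the signal strength. So the limit is $(n/\log p)^{3/4}$, far above $\sqrt n$. This test is not computationally efficient.
3. The largest marginal score attains $\sqrt{\log p/n}+(k\log p/n)^{3/2}$, and a matching lower bound holds for polynomials of degree $n^{1/3}$. This is evidence that efficient tests stop at $k\asymp(n/\log p)^{2/3}$.

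### 1.2 Other Related Work

When the covariance is unknown, a term $k\log p/n$ is unavoidable in confidence intervals for a coefficient. This was shown by Cai and Guo (2017) for linear models and by Cai, Guo and Ma (2023) for binary outcomes. The benefit of a known covariance in linear models was studied by Cai and Guo (2017), Javanmard and Montanari (2018), and Xie and Huang (2026). Chen, Liu and Mukherjee (2024) used a known covariance in generalized linear models with $p\asymp n$.

For Gaussian designs, $E[yX]$ is proportional to $\beta$ (Brillinger, 1982). Ai et al. (2014) and Erdogdu, Bayati and Dicker (2016) gave approximate versions for independent non-Gaussian coordinates. Here the coordinates are only uncorrelated.

### 1.3 Organization of the Paper and Notations

Section 2 constructs the test and establishes its optimality. Section 3 treats efficient tests, and Section 4 discusses the scope of the results. Sections 5 and 6 contain the proofs.

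Throughout, $1\le k\le p$, $(n,p)\to\infty$, and
$$L=\log p,\qquad \lambda=\sqrt{L/n},\qquad \sigma=\sqrt{kL/n}.$$
The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. For a matrix, $\|A\|_F$ is the Frobenius norm, $|A|_\infty$ is the largest absolute entry, and
$$\|A\|_{(h)}=\sqrt h\,\|A\|_F+h\|A\|.$$
For a symmetric trilinear form $T$, we write $T[u]=T(u,u,u)$ and let $T(u)$ be the matrix $T(u,\cdot,\cdot)$. The norm $\|T\|$ is the supremum of $|T(u,v,w)|$ over unit vectors. Entrywise products and squares are written $u\circ v$, $u^{\circ2}$ and $T^{\circ2}$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on the fixed numbers $M$ and $\gamma$ below.

## 2. GLOBAL HYPOTHESIS TESTING

Fix $M\ge3$. Let $\mathcal P$ be the class of design distributions satisfying

**(A)** $\ EX=0$, $\ EXX^\top=I$, and $E\exp\{(u^\top X)^2/M^2\}\le2$ for all unit vectors $u$.

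This class contains $N(0,I)$. Under (A), $E(u^\top X)^4\le\kappa\|u\|^4$ with $\kappa=4M^4$.

### 2.1 Construction of the Test Statistic

Let $\varepsilon=2y-1$ and $g(t)=2\tanh(t/2)$. Define the population score and the fourth-moment tensors by
$$m=2E[\varepsilon X]=E[Xg(X^\top\beta)],\qquad T_j=\kappa^{-1}E\big[(e_j^\top X)\,X^{\otimes3}\big].$$
We have $|g(t)-t|\le|t|^3/12$ and $|g(t)-t+t^3/12|\lesssim|t|^5$. Hölder's inequality therefore gives
$$\|m-\beta\|\lesssim\|\beta\|^3,\qquad \Big|\beta_j-m_j-\frac{\kappa}{12}T_j[\beta]\Big|\lesssim\|\beta\|^5. \tag{2.1}$$

If no coordinate of $m$ stands out from the noise, then $\|\beta\|\lesssim\sigma$, as shown in (5.2) below. The cubic term in (2.1) may then be of order $\sigma^3$. A plug-in correction does not reduce it, because the error in estimating $\beta$ is itself of order $\sigma$. Instead, we show that a vector with a large cubic term can be detected by other means.

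Call a symmetric trilinear form $T$ *admissible* if
$$\|T\|\le1,\qquad\|T^{\circ2}\|\le1,\qquad \|K_{T,z}\|_F\le\sum_a z_a^4\ \ \text{ for all }z\in\mathbb R^p.$$
Here $K_{T,z}$ is the positive semidefinite matrix defined by
$$u^\top K_{T,z}u=\sum_{b,c}z_b^2z_c^2\,T(u)_{bc}^2 .$$
Lemma 1 below shows that every $T_j$ is admissible. Let
$$\mathcal X=\{x\in(p^{-1}\mathbb Z)^p:\ \|x\|_0\le k,\ \|x\|_\infty\le1\}.$$

**Proposition 1.** *Let $T$ be admissible, $k^{-1/8}\le q\le1$, and $H=\{qk,q^2k,q^3k,q^5k\}$. There are families $\mathcal G_h(T)$, $h\in H$, of positive semidefinite matrices, with $|\mathcal G_h(T)|\le p^{Ch}$, that have the following property. If $x\in\mathcal X$ satisfies*
$$x^\top Ax\le\|A\|_{(h)}\qquad\text{for all }h\in H\text{ and }A\in\mathcal G_h(T), \tag{2.2}$$
*then $|T[x]|\le CL^4(qk)^{3/2}$.*

The trivial bound is $|T[x]|\le k^{3/2}$, and the choice $q=k^{-1/8}$ improves it to $CL^4k^{21/16}$. When $x$ is measured in units of $\lambda$, the right side of (2.2) is the noise level of a scan over $p^{Ch}$ quadratic statistics.

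We now fix
$$q=\max\{k^{-1/8},\sigma^{4/5}\}$$
and split the sample into parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $\lfloor n/3\rfloor$.

**Procedure 1.**

1. For each set of $k$ coordinates, take a $1/30$-net of the unit vectors supported on it. Let $\mathcal N$ be the union of these nets, chosen with $|\mathcal N|\le(61p)^k$. For $j\le p$ and $u\in\mathcal N$, let $\hat t_j(u)$ be the median-of-means estimator of $T_j[u]$ from $\mathcal D_0$, with $\lceil32kL\rceil$ blocks.
2. Fix a finite set of admissible tensors that is a $\sigma$-net, in $\|\cdot\|$, of all admissible tensors. Let $\hat T_j$ minimize $\max_{u\in\mathcal N}|T[u]-\hat t_j(u)|$ over this set.
3. Let $Z$ and $Z'$ be the averages of $2\varepsilon_iX_i$ over $\mathcal D_1$ and $\mathcal D_2$. Omitting zero matrices, compute
$$M_n=\max\bigg\{\frac{\|Z\|_\infty}{\lambda},\ \ \max_{j\le p}\ \max_{h\in H}\ \max_{A\in\mathcal G_h(\hat T_j)}\frac{Z^\top AZ'}{\lambda^2\|A\|_{(h)}}\bigg\}.$$

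### 2.2 Size and Power

**Theorem 1.** *Suppose that $k\log^{65}p\le n$. There are constants $C_1$ and $C$ such that the test $I\{M_n>C_1\}$ has type I error $O(1/p)$ uniformly over $\mathcal P$. Its type II error is $O(1/p)$ uniformly over $\mathcal P$ and over all $\beta$ with*
$$\|\beta\|_0\le k,\qquad\|\beta\|_\infty\ge C\bigg\{\sqrt{\frac{\log p}{n}}+\Big(\frac{k\log p}{n}\Big)^2\bigg\}.$$

We have not tried to optimize the exponent $65$.

### 2.3 Minimax Separation Distance and Optimality

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. Let $\rho^*$ be the infimum of those $\rho$ for which some test of (1.1) has type I error at most $\alpha$ and type II error at most $\delta$, uniformly over $\mathcal P$.

**Theorem 2.** *Suppose that $k\le p^\gamma$ for a fixed $\gamma<1/2$, and that $k\log p\le n$. Then, for all large $n$ and $p$,*
$$\rho^*\ge c\bigg\{\sqrt{\frac{\log p}{n}}+\Big(\frac{k\log p}{n}\Big)^2\bigg\}.$$
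*The bound remains true if $\mathcal P$ is restricted to distributions on $\{-1,1\}^p$.*

**Corollary 1.** *If $k\le p^\gamma$ for a fixed $\gamma<1/2$ and $k\log^{65}p\le n$, then*
$$\rho^*\asymp\sqrt{\frac{\log p}{n}}+\Big(\frac{k\log p}{n}\Big)^2.$$
*In this range, $\rho^*\asymp\sqrt{\log p/n}$ if and only if $k\lesssim(n/\log p)^{3/4}$.*

### 2.4 Comparison with Existing Works

The least favorable designs in Theorem 2 satisfy the bounded design conditions of Ma, Cai and Li (2021). The least favorable coefficients have $\|\beta\|\lesssim\sigma$. If $k\log p\log(np)\le n$, then (A) and a union bound show that they also satisfy condition (A4) of that paper, which bounds the linear predictors with high probability. Thus no procedure can extend its power guarantee for bounded designs beyond $k\asymp(n/\log p)^{3/4}$, even with known covariance. Its own lower bound uses the design $N(0,I)$, for which the cancellation does not occur.

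Ingster, Tsybakov and Verzelen (2010) and Hung (2026) measure separation in $\ell_2$, the latter for generalized linear models with sub-Gaussian designs. In the sparse regime such results detect $\|\beta\|\gtrsim\sigma$, up to logarithmic factors. The difficult alternatives in (1.1) all have $\|\beta\|\lesssim\sigma$.

Several ideas in the proofs are borrowed.

- Describing a structured sparse object by a small subsample comes from Maurey's empirical method and from hypergraph containers (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015).
- Replacing a sparse vector by a diffuse one through convex separation is the idea behind dense model theorems (Reingold et al., 2008; Gowers, 2010).
- The lower bound hides a non-Gaussian direction in the design, as in Diakonikolas, Kane and Stewart (2017).

## 3. COMPUTATIONALLY EFFICIENT TESTING

The first part of the statistic $M_n$ can be computed in time $O(np)$. The next theorem gives its separation rate, together with a matching bound in the low-degree framework (Kunisky, Wein and Bandeira, 2019).

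**Theorem 3.** *(i) If $k\log p\le cn$, the test $I\{\|Z\|_\infty>C_1\lambda\}$ has both errors $O(1/p)$ in (1.1), uniformly over $\mathcal P$, for $\rho=C(\lambda+\sigma^3)$.*

*(ii) Under the conditions of Theorem 2, there are a null distribution $\mathbb Q_0$ and a mixture $\mathbb Q_1$ of alternatives with $\rho=c(\lambda+\sigma^3)$, all with designs in $\mathcal P$, such that*
$$|E_{\mathbb Q_1}F-E_{\mathbb Q_0}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_0}F}$$
*uniformly over polynomials $F$ in the data of degree at most $n^{1/3}$.*

Part (ii) is a statement about polynomials. It suggests, but does not prove, that no polynomial-time test attains the minimax rate when $k\gg(n/\log p)^{2/3}$.

## 4. DISCUSSION

The term $\sigma^4$ is the size $\sigma^3$ of the cubic term multiplied by the error $\sigma$ in learning the fourth moments of the design. If those moments are known, one can take $\hat T_j=T_j$. The proof of Theorem 1 then gives the separation distance $C(\lambda+L^{32/5}\sigma^{21/5})$. This is $O(\lambda)$ for $k$ up to $n^{16/21}$ divided by a power of $\log p$. Since $16/21>3/4$, the barrier in Corollary 1 comes from nonlinearity and unknown higher moments together. We do not know the exact limit when the design distribution is fully known.

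Our upper bounds use the sub-Gaussian condition in (A). They do not cover every design with bounded coordinates, and for that class we prove only the lower bound. The multiple testing and two-sample problems of Ma, Cai and Li (2021) are not treated here.

## 5. PROOFS OF THE MAIN THEOREMS

**Proof of Theorem 1.** We use two lemmas, which are proved in Section 6.

**Lemma 1.** *Each $T_j$ is admissible. With probability $1-O(1/p)$, we have $|\hat T_j[u]-T_j[u]|\lesssim\sigma\|u\|^3$ for all $j$ and all $u$ with $\|u\|_0\le k$.*

**Lemma 2.** *There is a constant $C_1$ such that, for every $\beta$, each of the following holds with probability $1-O(1/p)$. First, $\|Z-m\|_\infty\le C_1\lambda$. Second,*
$$|Z^\top AZ'-m^\top Am|\le\tfrac12m^\top Am+C_1\lambda^2\|A\|_{(h)}$$
*for all $j\le p$, $h\in H$ and $A\in\mathcal G_h(\hat T_j)$.*

We work on the events of both lemmas. Under $H_0$ we have $m=0$, so the test accepts. Now suppose that $\|\beta\|_0\le k$ and that the test accepts. It suffices to deduce $\|\beta\|_\infty\lesssim\lambda+\sigma^4$. By Lemma 2,
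$$\|m\|_\infty\le2C_1\lambda,\qquad m^\top Am\le4C_1\lambda^2\|A\|_{(h)}\quad\text{for all scanned }(h,A). \tag{5.1}$$

The Paley–Zygmund inequality gives $P(|X^\top\beta|\ge\|\beta\|/2)\ge c$. Since $tg(t)\ge0$,
$$\min\{\|\beta\|^2,\|\beta\|\}\lesssim E[X^\top\beta\,g(X^\top\beta)]=\beta^\top m\le2C_1\sigma\|\beta\|.$$
As $\sigma$ is small, this and (2.1) yield
$$\|\beta\|\lesssim\sigma,\qquad\|m-\beta\|\lesssim\sigma^3. \tag{5.2}$$

Let $C_2\ge2C_1$ be a large constant. Obtain $x\in\mathcal X$ by restricting $m/(C_2\lambda)$ to the support of $\beta$ and rounding toward zero. We have $\sigma^3/\lambda=\sigma^2\sqrt k\le\sqrt{q^5k}$, and every $h\in H$ satisfies $h\ge q^5k\ge1$. Hence
$$\Big\|x-\frac m{C_2\lambda}\Big\|\le\frac{\|m-\beta\|}{C_2\lambda}+\frac{\sqrt k}p\le\frac{\sqrt h}2\qquad(h\in H).$$
Together with (5.1), this gives, for every scanned $(h,A)$,
$$\|A^{1/2}x\|\le\frac{2\sqrt{C_1}}{C_2}\|A\|_{(h)}^{1/2}+\frac12\sqrt{h\|A\|}\le\|A\|_{(h)}^{1/2}.$$
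So $x$ satisfies (2.2) for every $\hat T_j$. Moreover $\|C_2\lambda x\|\lesssim\sigma$ and $\|C_2\lambda x-\beta\|\lesssim\sigma^3+\lambda$. Proposition 1 now gives
$$|\hat T_j[\beta]|\lesssim\lambda^3|\hat T_j[x]|+\sigma^2(\sigma^3+\lambda)\lesssim L^4q^{3/2}\sigma^3+\sigma^5+\lambda.$$
By (2.1), (5.1) and Lemma 1,
$$\|\beta\|_\infty\lesssim\lambda+\sigma^4+L^4q^{3/2}\sigma^3.$$

It remains to bound the last term. We have $q^{3/2}\sigma^3=\max\{\lambda^{3/8}\sigma^{21/8},\sigma^{21/5}\}$. The weighted arithmetic–geometric mean inequality gives
$$L^4q^{3/2}\sigma^3\le\lambda+L^{32/5}\sigma^{21/5}.$$
The assumption $kL^{65}\le n$ says that $\sigma\le L^{-32}$, so the right side is at most $\lambda+\sigma^4$. ∎

**Proof of Theorem 2.** Let $\mathbb Q_0$ be the law of the sample when $\beta=0$ and $X$ is uniform on $\{-1,1\}^p$. Expectations of functions of the data are taken under this law. For each of the two terms in the rate, it suffices to find a mixture $\mathbb Q_1$ of alternatives with $\chi^2(\mathbb Q_1,\mathbb Q_0)\to0$. Every level $\alpha$ test then has type II error at least $1-\alpha-o(1)>\delta$ at some alternative.

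For the first term, keep the uniform design and take $\beta=\lambda e_j$ with $j$ uniform. Then
$$\chi^2\le p^{-1}\{1+\tanh^2(\lambda/2)\}^n\le p^{-3/4}.$$
If $k$ is bounded, then $\sigma\lesssim\lambda$ and the proof is complete. We therefore assume that $s=k-1$ exceeds a large constant.

*Step 1: Construction of the designs.* For $S\subset\{2,\dots,p\}$ of size $s$, put $W=W_S=s^{-1/2}\sum_{j\in S}x_j$. Define
$$\psi(w)=\frac{a\sin w-\sin2w}2,\qquad a=\frac{E[W\sin2W]}{E[W\sin W]}.$$
Then $\psi$ is odd and $E[W\psi(W)]=0$. For a standard normal variable $G$,
$$E[G\sin tG]=te^{-t^2/2},\qquad E[G^3\sin tG]=(3t-t^3)e^{-t^2/2}.$$
By the central limit theorem and uniform integrability, $a\to2e^{-3/2}<1$ and $E[W^3\psi(W)]\to3e^{-2}$ as $s\to\infty$. So $|\psi|\le1$ and $E[W^3\psi(W)]\ge1/3$.

For $0<\theta\le1/2$, let $P_S$ have density $1+\theta x_1\psi(W_S)$ with respect to the uniform distribution. The density is even, so $P_S$ has mean zero. The perturbation could affect only the covariances between coordinate $1$ and coordinates $j\in S$. These equal $\theta s^{-1/2}E[W\psi(W)]=0$, so the covariance matrix is $I$. The density is at most $3/2$, so the exponential moment in (A) is at most $\frac32(1-2/9)^{-1/2}<2$. Thus $P_S\in\mathcal P$.

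*Step 2: Construction of the coefficients.* Let $\tau=c_0\lambda\sqrt s$ for a small constant $c_0\le1/2$, so that $\tau\le c_0$ and $\tau\asymp\sigma$. Consider
$$\Psi(r)=E[\{1+\theta\psi(W)\}\,g(r+\tau W)].$$
The expansion of $g$ gives
$$\Psi(0)=-\frac{\theta\tau^3}{12}E[W^3\psi(W)]+O(\theta\tau^5).$$
Also $\Psi'\asymp1$ on $[0,1]$. Hence $\Psi$ has a positive root $\rho\asymp\theta\tau^3$, and $\rho\le\tau$. We pair the design $P_S$ with the $k$-sparse vector
$$\beta_S=\rho e_1+c_0\lambda\mathbf 1_S.$$
The likelihood ratio of one observation is
$$\mathcal L_S=1+\theta x_1\psi(W_S)+\varepsilon\phi_S,\qquad\phi_S=\tfrac12\{1+\theta x_1\psi(W_S)\}\,g(\rho x_1+\tau W_S).$$
By the choice of $\rho$ and by symmetry, $E[\phi_S\mid x_1]=0$ for both values of $x_1$. In particular $m_1=0$, although $\beta_1=\rho$. Also $E[\phi_S^2\mid x_1]\le\rho^2+\tau^2\le2\tau^2$.

*Step 3: Control of the $\chi^2$-divergence.* Let $S,S'$ be independent and uniform, and put $J=|S\cap S'|$. Suppose that a symmetric function of $s$ signs has Fourier–Walsh weight $\pi_d$ in degree $d$. Its copies on $S$ and $S'$ then have inner product
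$$\sum_d\pi_d\binom Jd\Big/\binom sd,$$
which lies between $0$ and $\sum_d\pi_d(J/s)^d$. The function $\psi(W)$ has no weight in degrees $0,1,2$. Given $x_1$, the function $\phi_S$ has no weight in degree $0$. Therefore $\Delta=E[\mathcal L_S\mathcal L_{S'}\mid S,S']-1$ satisfies
$$0\le\Delta\le\theta^2(J/s)^3+2\tau^2J/s. \tag{5.3}$$

A union bound gives $P(J\ge j)\le\{s^2/(p-1)\}^j$. If $3c_0^2<1-2\gamma$, it follows that
$$E\Big(1+\frac{3\tau^2J}s\Big)^n\le E\,p^{3c_0^2J}\le\sum_{j\ge0}\Big(\frac{p^{3c_0^2+2\gamma}}{p-1}\Big)^j\to1. \tag{5.4}$$
Take $\theta=\tau$ and let $\mathbb Q_1$ be the mixture over $S$. By (5.3) and (5.4), $1+\chi^2=E(1+\Delta)^n\to1$. Since $\|\beta_S\|_\infty\ge\rho\asymp\sigma^4$, the theorem follows. ∎

**Proof of Theorem 3.** The derivation of (5.2) used only $\|m\|_\infty\le2C_1\lambda$ and the smallness of $\sigma$. So on the event $\|Z-m\|_\infty\le C_1\lambda$, acceptance implies $\|\beta\|_\infty\lesssim\lambda+\sigma^3$. This proves (i).

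For (ii), the first mixture in the proof of Theorem 2 suffices if $k$ is bounded or $\sigma^3\le\lambda$. Otherwise use the second mixture with $\theta=1/2$, so that $\rho\asymp\sigma^3$.

Let $d_0=\lfloor n^{1/3}\rfloor$. A polynomial of degree $d_0$ is a sum of functions that each depend on at most $d_0$ observations. Expanding the product of the $n$ likelihood ratios, as in Brennan et al. (2021), shows that the projection of $d\mathbb Q_1/d\mathbb Q_0$ onto such sums has squared norm
$$\sum_{d\le d_0}\binom ndE\Delta^d.$$
By the Cauchy–Schwarz inequality, it suffices to show that this tends to $1$.

On $\{J\le\tau s\}$, (5.3) gives $\Delta\le3\tau^2J/s$. By (5.4), this event contributes at most $1+o(1)$. Next, $\sigma^3>\lambda$ implies $\tau s\gtrsim1/\lambda$. Since $\Delta\le1$, the complementary event contributes at most
$$(n+1)^{d_0}\Big(\frac{s^2}{p-1}\Big)^{\tau s}\le\exp\{n^{1/3}\log(n+1)-c\sqrt{nL}\}\to0.\qquad∎$$

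## 6. PROOFS OF PROPOSITION 1 AND THE TECHNICAL LEMMAS

### 6.1 Proof of Proposition 1

Every object below is a function of $x$, defined on all of $\mathcal X$. For $h\ge1$, call such an object *$h$-simple* if it takes at most $p^{Ch}$ values as $x$ ranges over $\mathcal X$. A function of boundedly many $h$-simple objects is $h$-simple. Say that $x$ *passes $A$ at level $h$* if $x^\top Ax\le\|A\|_{(h)}$.

We construct a bounded number of $h$-simple positive semidefinite matrices, for $h\in H$, and put all their possible values in $\mathcal G_h(T)$. A vector satisfying (2.2) then passes every matrix constructed from it.

A *sample at rate $r$* is a random set $D$ that contains each element of the support of $x$ independently with probability $r$. We use rates with $rk\ge1$. By Markov's inequality, $|D|\le10rk$ with probability at least $0.9$. For each $x$ we fix one realization that has this size bound and the other properties required of it. The restriction $x_D$ is then $rk$-simple.

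**Lemma 3.** *Let $D$ be a sample at rate $r$. Let $a_b$ be real numbers and $B_b$ be positive semidefinite matrices of order at most $p$, indexed by the support of $x$, with $\|B_b\|\le R$. Put $B=\sum_bB_b$, and let $\Lambda\ge C_0RL/r$ for a large absolute constant $C_0$. Each of the following holds with probability at least $1-p^{-10}$:*
$$\Big|\frac1r\sum_{b\in D}a_b-\sum_ba_b\Big|\lesssim\sqrt{\frac Lr}\,\|a\|+\frac Lr\|a\|_\infty, \tag{6.1}$$
$$\frac12(B+\Lambda I)\preceq\frac1r\sum_{b\in D}B_b+\Lambda I\preceq2(B+\Lambda I). \tag{6.2}$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). For independent, centered, symmetric matrices $Y_b$ of order $d$ with $\|Y_b\|\le R'$ and $\|\sum_b EY_b^2\|\le v$, it states that
$$P\Big(\Big\|\sum_bY_b\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+R't/3}\Big).$$
The case $d=1$ gives (6.1). For (6.2), take $t=1/2$ and
$$Y_b=(r^{-1}I\{b\in D\}-1)(B+\Lambda I)^{-1/2}B_b(B+\Lambda I)^{-1/2}.$$
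Here one may take $R'=v=R/(r\Lambda)\le1/(C_0L)$. ∎

In the next three lemmas, $z$ stands for either $x$ or $x^{\circ2}$, and $U$ is a fixed symmetric trilinear form with $\|U\|\le1$.

**Lemma 4.** *Let $1/k\le r\le1$, $\Lambda=C_0L/r^2$ and $K=K_{U,z}$. There is an $rk$-simple matrix $\hat K$ with $K\preceq\hat K\preceq16(K+\Lambda I)$.*

*Proof.* Put $\eta_{bc}=U(\cdot,e_b,e_c)$. Then $K=\sum_{b,c}z_b^2z_c^2\eta_{bc}\eta_{bc}^\top$, and $\sum_c\eta_{bc}\eta_{bc}^\top=U(e_b)^2\preceq I$. Take independent samples $D,D'$ at rate $r$. Apply (6.2) to the sum over $b$ with $R=1$, and then to the sum over $c$ with $R=1/r$. This shows that we may take
$$\hat K=4\Big(r^{-2}\sum_{b\in D,\,c\in D'}z_b^2z_c^2\eta_{bc}\eta_{bc}^\top+\Lambda I\Big).\qquad∎$$

The next lemma says that a simple convex set containing an undetected vector also contains a short vector.

**Lemma 5.** *Let $(\varphi_i)$ be an $h$-simple list of at most $Ch$ convex functions on $\mathbb R^p$, with $|\varphi_i(z)|\le p^C$. There is an $h$-simple vector $\mu$ with $\|\mu\|\le\sqrt k$ and $\varphi_i(\mu)\le\varphi_i(z)+1/p$ for all $i$. There is also an $h$-simple matrix $A\succeq0$ such that $\|\mu\|\le3\sqrt h$ whenever $x$ passes $A$ at level $h$.*

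*Proof.* Round $\varphi_i(z)$ up to a multiple $b_i$ of $1/p$. The closed convex set $\{u:\varphi_i(u)\le b_i\text{ for all }i\}$ is $h$-simple and contains $z$. Let $\mu$ be its point of least norm. Then $\|\mu\|\le\|z\|\le\sqrt k$ and $\|\mu\|^2\le\mu^\top z$.

If $z=x$, take $A=\mu\mu^\top$. Passing $A$ gives $\mu^\top z\le\sqrt{2h}\,\|\mu\|$.

If $z=x^{\circ2}$, let $A$ be diagonal with entries $|\mu_a|I\{|\mu_a|\le\|\mu\|/\sqrt h\}$. Then $\|A\|_{(h)}\le2\sqrt h\,\|\mu\|$. The remaining $|\mu_a|$ sum to at most $\sqrt h\,\|\mu\|$. So passing $A$ gives $\mu^\top z\le3\sqrt h\,\|\mu\|$. ∎

We now replace the three arguments of a cubic form by short vectors, one at a time. Write $\ell=qk$.

**Lemma 6.** *Let $\nu$ be an $\ell$-simple vector with $\|\nu\|\le\sqrt k$, and put $w=z-\nu$. Define*
$$a_1=|U(w)|_\infty,\qquad a_2=w^\top K_{U,z}w,\qquad a_3=U^{\circ2}[z^{\circ2}],$$
$$\mathcal E=\frac{ka_1}q+\sqrt{\frac{ka_2}q}+\frac{\sqrt{ka_3}}q+\frac k{q^2}.$$
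*There are three $\ell$-simple positive semidefinite matrices such that, if $x$ passes them at level $\ell$, then*
$$|U[w]|\lesssim(\sqrt\ell+\|\nu\|)^3+L^2\mathcal E.$$

*Proof.* For a matrix $N$, write $R_c(N,u)=(\sum_bN_{cb}^2u_b^2)^{1/2}$. For a sample $D$ at rate $q$, put $\hat z=z_D/q$. If $N$ does not depend on $D$, then (6.1) and the scalar case of (6.2) show that, with probability at least $1-2p^{-9}$, for all $c$,
$$|(N(\hat z-z))_c|\lesssim\sqrt{L/q}\,R_c(N,z)+L|N|_\infty/q, \tag{6.3}$$
$$R_c(N,z)\lesssim\sqrt q\,R_c(N,\hat z)+\sqrt{L/q}\,|N|_\infty. \tag{6.4}$$

*First argument.* Let $\hat z,\hat z'$ be independent copies, and set
$$N=U(w),\quad\hat N=U(\hat z-\nu),\quad v=Nw,\quad\hat v=\hat N(\hat z'-\nu),\quad\hat s_c=R_c(\hat N,\hat z').$$
For fixed $u,u'$ of norm at most one, (6.1) gives $|U(\hat z-z,u,u')|\lesssim L/q$. We use this for all pairs of basis vectors. We also use it for each pair $u=e_c$, $u'=(z_b^2N_{cb}/R_c(N,z))_b$ with $R_c(N,z)>0$. For such a pair, $(Nu')_c=R_c(N,z)$ and $(\hat Nu')_c\le R_c(\hat N,z)$. Hence
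$$|\hat N|_\infty\le a_1+CL/q,\qquad R_c(N,z)\le R_c(\hat N,z)+CL/q.$$

By the symmetry of $U$,
$$\hat v-v=\hat N(\hat z'-z)+N(\hat z-z).$$
Apply (6.3) to both terms, and then (6.4) to $\hat N$ and $\hat z'$. With probability $1-O(p^{-8})$,
$$|\hat v_c-v_c|\lesssim L^2(\hat s_c+a_1/q+q^{-2})\qquad\text{for all }c. \tag{6.5}$$
Furthermore,
$$E\sum_cz_c^2\hat s_c^2=\frac1q\sum_{b,c}z_b^2z_c^2\,E\hat N_{bc}^2\le\frac{a_2}q+\frac{a_3}{q^2}.$$
Fix samples of size at most $10\ell$ for which (6.5) holds and $\sum_cz_c^2\hat s_c^2$ is at most ten times this bound. Then $\hat v$ and $\hat s$ are $\ell$-simple. By the Cauchy–Schwarz inequality, $\sum_c\hat s_c|z_c|\lesssim\mathcal E$.

Take $\hat K$ from Lemma 4 with $r=q$. Apply Lemma 5 at level $\ell$ to the following functions of $u$:
$$\pm\hat v^\top u,\qquad\|u\|_1,\qquad\sum_c\hat s_c|u_c|,\qquad|U(u-\nu)|_\infty,\qquad(u-\nu)^\top\hat K(u-\nu).$$
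Let $\mu_1$ be the resulting vector, and put $w_1=\mu_1-\nu$. By (6.5),
$$|U[w]-U(w_1,w,w)|=|v^\top(z-\mu_1)|\le1+\sum_c(|z_c|+|\mu_{1c}|)\,|\hat v_c-v_c|\lesssim L^2\mathcal E.$$
The last two functions in the list ensure that
$$|U(w_1)|_\infty\le a_1+1,\qquad w_1^\top K_{U,z}w_1\lesssim a_2+Lk/q^2. \tag{6.6}$$

*Second argument.* Now let $N=U(w_1)$, which is $\ell$-simple. With a fresh copy $\hat z$, redefine
$$v=Nw,\qquad\hat v=N(\hat z-\nu),\qquad\hat s_c=R_c(N,\hat z).$$
By (6.3), (6.4) and (6.6), with probability $1-O(p^{-9})$,
$$|\hat v_c-v_c|\lesssim L\{\hat s_c+(a_1+1)/q\}\qquad\text{for all }c.$$
Also $E\sum_cz_c^2\hat s_c^2=w_1^\top K_{U,z}w_1/q$. We may therefore fix the sample so that, in addition, $\sum_c\hat s_c|z_c|\lesssim\sqrt L\,\mathcal E$. Apply Lemma 5 to $\pm\hat v^\top u$, $\|u\|_1$ and $\sum_c\hat s_c|u_c|$, and call the result $\mu_2$. As before, $w_2=\mu_2-\nu$ satisfies
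$$|U(w_1,w,w)-U(w_1,w_2,w)|\lesssim L^2\mathcal E.$$

*Third argument.* The functions $\pm U(w_1,w_2,u)$ are $\ell$-simple. Lemma 5 gives $\mu_3$ such that $w_3=\mu_3-\nu$ satisfies
$$|U(w_1,w_2,w)-U(w_1,w_2,w_3)|\le1.$$

If $x$ passes the three matrices supplied by Lemma 5, then $\|w_i\|\le3\sqrt\ell+\|\nu\|$ for $i=1,2,3$. The claim follows from $\|U\|\le1$. ∎

We can now prove Proposition 1. Suppose that $x$ passes all the matrices constructed below. We use $q^8k\ge1$ repeatedly. In particular, it gives $k/q^2\le\ell^{3/2}$.

*Step 1: The squared tensor.* Let $V=T^{\circ2}[x^{\circ2}]$. Apply Lemma 6 with $U=T^{\circ2}$, $z=x^{\circ2}$ and $\nu=0$. The entries $U(z)_{bc}=\sum_aT_{abc}^2x_a^2$ lie in $[0,1]$, as do those of $U$ and $z$. Hence $a_1\le1$ and $a_2,a_3\le V$. This gives
$$V\lesssim\ell^{3/2}+L^2\big(\sqrt{kV}/q+k/q^2\big),$$
and therefore
$$V\lesssim\ell^{3/2}+L^4k/q^2\lesssim L^4\ell^{3/2}. \tag{6.7}$$

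*Step 2: The spectrum of $K=K_{T,x}$.* Admissibility gives $\|K\|_F\le k$. Put
$$\Lambda_1=C_0Lq^2k,\qquad\Lambda_2=C_0Lq^4k.$$
Apply Lemma 4 with $r=q^3$ and with $r=q^2$. It gives a $q^3k$-simple matrix $\hat K_1$ and a $q^2k$-simple matrix $\hat K_2$ with
$$K\preceq\hat K_i\preceq16(K+\Lambda_iI),\qquad i=1,2.$$

Let $\Pi$ be the projection onto the eigenvectors of $\hat K_1$ with eigenvalue above $32\Lambda_1$, and put $Q=I-\Pi$. The rank of $\Pi$ is at most the number of eigenvalues of $K$ above $\Lambda_1$. Hence
$$\operatorname{rank}\Pi\le k^2/\Lambda_1^2\le q^{-4}\le q^3k,\qquad\|QKQ\|\le32\Lambda_1. \tag{6.8}$$

Let $A$ be the part of the spectral decomposition of $Q\hat K_2Q$ with eigenvalues above $32\Lambda_2$. It is $q^2k$-simple. Since $Q\hat K_2Q\preceq16(QKQ+\Lambda_2I)$, each ordered eigenvalue of $A$ is at most $32$ times the corresponding eigenvalue of $QKQ$. Thus $\|A\|_F\lesssim k$ and $\|A\|\lesssim\Lambda_1$. Because $x$ passes $A$ at level $q^2k$,
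$$x^\top QKQx\le x^\top Ax+32\Lambda_2k\lesssim qk^{3/2}+Lq^4k^2\lesssim Lq^4k^2. \tag{6.9}$$

*Step 3: Removing the leading eigenspace.* Put into $\mathcal G_{q^5k}(T)$ the $p^2$ matrices $\eta_{bc}\eta_{bc}^\top$, where $\eta_{bc}=T(\cdot,e_b,e_c)$. Passing them gives $|T(x)|_\infty\le\sqrt{2q^5k}$.

Apply Lemma 5 with $z=x$ at level $q^3k$. Use the function $|T(u)|_\infty$ and the functions $\pm e^\top u$, where $e$ runs over an orthonormal basis of the range of $\Pi$. This is allowed by (6.8). Call the resulting vector $\nu$, and put $w=x-\nu$. Then
$$\|\nu\|\le3\sqrt{q^3k},\qquad\|\Pi w\|\le1,\qquad|T(w)|_\infty\lesssim\sqrt{q^5k}. \tag{6.10}$$
Writing $w=\Pi w+Qx-Q\nu$ and using (6.8) and (6.9), we obtain
$$w^\top Kw\lesssim k+Lq^4k^2+\Lambda_1q^3k\lesssim Lq^4k^2. \tag{6.11}$$

*Step 4: Conclusion.* Apply Lemma 6 with $U=T$, $z=x$ and this $\nu$, so that $a_3=V$. By (6.10), (6.11) and (6.7), respectively,
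$$\frac{ka_1}q\lesssim\ell^{3/2},\qquad\sqrt{\frac{ka_2}q}\lesssim\sqrt L\,\ell^{3/2},\qquad\frac{\sqrt{ka_3}}q\lesssim L^2\ell^{3/2}.$$
Hence $|T[w]|\lesssim L^4\ell^{3/2}$. Finally, $|T[x]-T[w]|\lesssim k\|\nu\|\lesssim\ell^{3/2}$. ∎

### 6.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Hölder's inequality gives $\|T_j\|\le1$. Let $X'$ be an independent copy of $X$, and put $Y=X\circ X'$. Then
$$E(u^\top Y)^4\le\kappa E\|u\circ X'\|^4\le\kappa^2\|u\|^4.$$
Since $T_j^{\circ2}=\kappa^{-2}E[(e_j^\top Y)Y^{\otimes3}]$, Hölder's inequality also gives $\|T_j^{\circ2}\|\le1$.

Let $P$ be the law of $X$. Define $\Gamma:L^2(P)\to\mathbb R^p$ by $\Gamma f=\kappa^{-1}E[(e_j^\top X)Xf(X)]$, so that $\|\Gamma\|^2\le1/\kappa$. Then $K_{T_j,z}=\Gamma\mathsf K\Gamma^*$, where $\mathsf K$ is the integral operator with kernel $(\sum_az_a^2x_ax_a')^2$. Its Hilbert–Schmidt norm is
$$\{E((z^{\circ2})^\top Y)^4\}^{1/2}\le\kappa\sum_az_a^4.$$
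So $T_j$ is admissible.

For $u\in\mathcal N$, the variable $(e_j^\top X)(u^\top X)^3$ has bounded variance. By Chebyshev's inequality, each block mean is within $C\sigma$ of $T_j[u]$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $p^{-4k}$. A union bound over $j$ and $u$ has total probability $O(1/p)$. Outside this event, the definition of $\hat T_j$ gives
$$\max_{u\in\mathcal N}|(\hat T_j-T_j)[u]|\lesssim\sigma.$$

Fix a set of $k$ coordinates, and let $\omega$ be the supremum of $|(\hat T_j-T_j)[u]|$ over unit vectors supported on it. By polarization, the restriction of $\hat T_j-T_j$ to these coordinates has norm at most $9\omega/2$. Hence $\omega\le C\sigma+3(9\omega/2)/30$, which gives $\omega\lesssim\sigma$. ∎

**Proof of Lemma 2.** Condition on $\mathcal D_0$, which fixes the families $\mathcal G_h(\hat T_j)$. The vectors $\xi=Z-m$ and $\xi'=Z'-m$ are independent. Since $|\varepsilon|=1$, condition (A) gives
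$$Ee^{u^\top\xi}\le e^{C\|u\|^2/n}\qquad\text{for all }u,$$
and likewise for $\xi'$. The bound on $\|\xi\|_\infty$ follows by a union bound.

For such a vector and a fixed matrix $A$, Hsu, Kakade and Zhang (2012) show that
$$\|A\xi'\|\lesssim(\|A\|_F+\sqrt t\,\|A\|)/\sqrt n$$
with probability at least $1-e^{-t}$. In addition, with probability at least $1-6e^{-t}$,
$$|\xi^\top A\xi'|\lesssim\sqrt{t/n}\,\|A\xi'\|,\qquad|m^\top A\xi|+|m^\top A\xi'|\lesssim\sqrt{t/n}\,\|Am\|.$$
Since $\|Am\|^2\le\|A\|\,m^\top Am$, these bounds imply
$$|Z^\top AZ'-m^\top Am|\le\tfrac12m^\top Am+\frac Cn\big(\sqrt t\,\|A\|_F+t\|A\|\big).$$
Take $t$ to be a large multiple of $hL$, and apply a union bound over the at most $p^{1+Ch}$ matrices at each level $h\in H$. ∎
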